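# Hard Prompts Cannot Replace Pretraining: The Capacity of Random Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an untrained transformer be programmed with text? Hsu and Lai showed that real-valued soft prompts turn a random attention layer into a universal approximator, so that pretraining is unnecessary for approximation. We prove that this conclusion reverses when the prompt is written in a finite vocabulary, and that neither width nor prompt length restores it. Our model has any fixed depth, with multi-head attention, feedforward layers, residual connections, normalization, masking and positional encodings, at the standard Gaussian initialization. For a random unit-norm combination of $M$ orthonormal functions, the best hard prompt improves on the zero function by only $O(M^{-1/2})$, uniformly in width and prompt length. With $V$ tokens and a fixed number of heads, the largest lookup table that hard prompts can install has $\exp(\Theta(\sqrt{\log V}))$ entries. It is unbounded if either the prompt is soft or the weights are chosen. A sampled chain of thought cannot close the gap unless its length is at least a fixed power of the table size. The upper bounds follow from a structure theorem: a random transformer is, on all input sequences at once, a rapidly converging sum of functions that each read few tokens.

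## 1 Introduction

Large language models are adapted to new tasks mostly through their input (Brown et al., 2020). A *hard prompt* is a string of vocabulary tokens, and a *soft prompt* is a sequence of arbitrary embedding vectors (Lester et al., 2021). A basic question is how much of this adaptability is learned and how much belongs to the architecture.

The first universality theorems for prompting used specially designed weights (Wang et al., 2023; Petrov et al., 2024a; Qiu et al., 2025). Recent work suggests that the design is unnecessary. Hsu and Lai (2026) prove that one softmax attention layer with Gaussian weights can be soft-prompted to approximate any Hölder function on a manifold. They ask what happens when depth, multiple heads, feedforward layers, residual connections, masking and normalization are added. Liu et al. (2026), following experiments of Zhong and Andreas (2024), prove that a wide random transformer can simulate smaller ones through a suitable embedding layer.

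These results on random networks choose real input vectors after seeing the weights. The user of a language model can only choose text. Counting suggests that this should be a minor restriction: there are $V^n$ prompts of length $n$, and a wide network has room to distinguish them. With designed weights, $n$ binary tokens do specify any table with $n$ binary entries.

We show that counting gives the wrong answer for random weights. Even with full knowledge of the weights and unlimited computation, one can steer a random transformer with text only through a class of functions of bounded complexity. The bound depends on the depth and the vocabulary size, but not on the width or the prompt length.

A union bound over $V^n$ prompts cannot prove this. Neither can a Lipschitz estimate, since at the standard scaling the attention logits and the output have Lipschitz constants that grow with the width. We show instead that the output has an unbiased estimator which reads a small random set of positions. The law of this set does not depend on the weights, the query or the text, and the estimator is controlled on all texts simultaneously. The union bound then only has to cover the tokens that are read.

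Our results are the following.

1. A random transformer of fixed depth is a sum of juntas, that is, functions of a subset of the positions. The total size of the terms that read more than $k$ positions decays faster than any power of $k$, uniformly in width and sequence length (Theorem 1).
2. Hard prompting a random transformer is not universal. No prompt correlates appreciably with a random high-frequency function, a large random lookup table, or the parity of a long query (Theorem 2).
3. With $T$ steps of sampled chain of thought and any rule for reading off the answer, accuracy on a random table with $M$ entries is $1/2+O((T^3/M)^{1/4})$ (Theorem 3).
4. For any fixed depth and number of heads, the capacity of hard prompts is $\exp(\Theta(\sqrt{\log V}))$ (Theorem 4 and Corollary 1). Soft prompts have unbounded capacity in the same networks.

### 1.1 Other Related Works

**Limits of prompting.** The closest negative result is that of Meyer et al. (2025), who bound the memory of a fixed transformer independently of prompt length. They cover the space of probability measures on the embedding space, so their bound is exponential in the width. It applies to soft prompts, and by Remark 3 no bound for soft prompts can be independent of the width. Yu et al. (2026) prove limitations of hard prompts for a fixed transformer, and generalization bounds with sample size linear in the prompt length. Petrov et al. (2024b) separate hard from soft prompts for a constructed network. None of these results excludes that widening a random network makes it universal under hard prompts.

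**Functions computed at initialization.** Infinite-width limits describe a random transformer on a fixed finite set of inputs (Hron et al., 2020), whereas we maximize over exponentially many. Bhattamishra et al. (2023) observed that random transformers have low sensitivity. Hahn and Rofin (2024) and Köver et al. (2026) explain this bias through the geometry of parameter space. Theorem 1 gives a form of it that holds in the supremum norm and at all large widths.

**Borrowed techniques.** Turning a summable decomposition into a sampling scheme is Maurey's method, as used by Barron (1993). The product estimator in Lemma 2 is adapted from randomized Hamiltonian simulation (Campbell, 2019; Wan et al., 2022). Deriving a smooth functional calculus from the growth of $\|e^{\mathrm itF}\|$ is classical in harmonic analysis (Kahane, 1970).

### 1.2 Summary of Notation

| Notation | Description |
|---|---|
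| $V$ | Vocabulary size, $V\ge2$ |
| $n$, $N$ | Prompt length, total sequence length |
| $d$, $L$ | Hidden dimension, number of blocks |
| $H$, $r$ | Number of heads, head dimension; $d=Hr$ |
| $(X,\mu)$ | Probability space of queries |
| $G(P,x)$ | Output on prompt $P$ and query $x$ |
| $M$ | Number of basis functions or table entries |
| $\Lambda$ | Vocabulary factor, defined in Section 2.1 |

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The exponent $p$ is always an integer with $p\ge2$.

## 2 Preliminaries

### 2.1 Architecture

We divide each $k$-dimensional activation by $\sqrt k$, so that typical activations have norm of order one. In these units RMS normalization is
$$\operatorname{Norm}(\mathbf h)=\frac{\mathbf h}{\sqrt{\varepsilon+\|\mathbf h\|^2}},$$
with a fixed $\varepsilon>0$. This map is $\varepsilon^{-1/2}$-Lipschitz and takes values in the unit ball.

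A block receives $\mathbf h_1,\dots,\mathbf h_N\in\mathbb R^d$ and sets $\hat{\mathbf h}_i=\operatorname{Norm}(\mathbf h_i)$. Each head has its own $W_Q,W_K,W_V\in\mathbb R^{r\times d}$. It forms vectors $\mathbf q_i,\mathbf k_j$, specified below, and computes
$$s_{ij}=\sqrt r\,\langle R_i\mathbf q_i,R_j\mathbf k_j\rangle,\qquad a_{ij}=\frac{\pi_{ij}e^{s_{ij}}}{\sum_l\pi_{il}e^{s_{il}}},\qquad \bar{\mathbf h}_i=\sum_ja_{ij}\hat{\mathbf h}_j .$$
The $R_i$ are arbitrary fixed orthogonal matrices, which covers rotary encodings. The matrix $\pi$ is an arbitrary fixed row-stochastic matrix. Causal attention corresponds to $\pi_{ij}=\mathbf 1\{j\le i\}/i$, and bidirectional and sliding-window attention are also included.

Let $\mathbf z_i\in\mathbb R^d$ be $H^{-1/2}$ times the concatenation of the vectors $W_V\bar{\mathbf h}_i$ over the heads. The block returns $\mathbf h_i''$, where
$$\mathbf h_i'=\mathbf h_i+W_O\mathbf z_i,\qquad \mathbf h_i''=\mathbf h_i'+W_2\,\Phi\big(W_1\operatorname{Norm}(\mathbf h_i')\big).$$
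Here $W_O\in\mathbb R^{d\times d}$, $W_1\in\mathbb R^{4d\times d}$ and $W_2\in\mathbb R^{d\times 4d}$. The map $\Phi(\mathbf y)=(4d)^{-1/2}\varphi(\sqrt{4d}\,\mathbf y)$ applies an activation $\varphi$ coordinatewise. After $L\ge1$ blocks, the output is $G=\langle\mathbf u,\operatorname{Norm}(\mathbf h_N)\rangle$.

A transformer can be widened by enlarging its heads or by adding heads. We treat one architecture of each kind.

- **Architecture I (plain attention).** Here $\mathbf q_i=W_Q\hat{\mathbf h}_i$ and $\mathbf k_j=W_K\hat{\mathbf h}_j$. The number of heads $H$ is fixed and $r$ is arbitrary. We set $\Lambda=e^{\sqrt{\log V}}$.
- **Architecture II (query-key normalization).** Here $\mathbf q_i=\operatorname{Norm}(W_Q\hat{\mathbf h}_i)$ and $\mathbf k_j=\operatorname{Norm}(W_K\hat{\mathbf h}_j)$. The head dimension $r$ is fixed and $H$ is arbitrary. We set $\Lambda=2+\log V$.

In both cases $\Lambda\ge\max(2,\sqrt{\log V})$, so constants and powers of $\log V$ can be absorbed into powers of $\Lambda$.

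### 2.2 Problem Setup

Given the weights and a target $f:X\to\mathbb R$, we seek a hard prompt $P\in[V]^n$ with $G(P,\cdot)\approx f$. The length $n$ is arbitrary but set in advance. The prompt may depend on $f$ and the weights in any way.

**Assumption 1 (Standard initialization).** All weight matrices are independent. A matrix with $k$ rows has iid $\mathcal N(0,\sigma^2/k)$ entries, and $\mathbf u\sim\mathcal N(0,\sigma^2I_d)$, for a fixed $\sigma>0$.

Before the change of units, this is the usual initialization with variance $\sigma^2/\text{fan-in}$.

**Assumption 2 (Activation).** The function $\varphi$ is smooth, and each of its derivatives of order at least one is bounded.

GELU, SiLU, softplus and $\tanh$ all qualify.

**Assumption 3 (Inputs).** There is a set $I\subseteq[N]$ of token positions. For $P\in[V]^I$ and $x\in X$, the input at position $i$ is $\mathbf e_i(P_i)$ if $i\in I$, and $\mathbf e_i(x)$ otherwise. The maps $\mathbf e_i$ are fixed, measurable, and bounded in norm by a constant $B\ge1$.

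Unless stated otherwise, $I=[n]$ and the query fills the remaining positions. The embeddings may contain any absolute positional encoding. Bounded random embeddings that are independent of the weights are covered by conditioning.

**Constants.** The constants $C$, $c$ and $d_0$ may change from line to line. They may depend on $L,\sigma,\varepsilon,B,\varphi$, on the exponent $p$, and on $H$ in Architecture I or $r$ in Architecture II. They depend on nothing else. In particular, they are independent of $V,d,n,N,M$, of $\mu$, of the embeddings and positional encodings, and of the position, head or neuron under discussion.

### 2.3 Outline of Proof Strategy

Section 3 defines a norm that measures the cost of writing a random function of the text as a sum of small juntas. Multiplication by an independent Gaussian matrix costs a factor $\sqrt{\log V}$ in this norm, whatever its dimensions. Averaging over positions costs nothing, and smooth nonlinearities have polynomial cost.

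Softmax also costs a factor exponential in the size of the logits. Section 4.1 therefore bounds the logits separately, by following the Gaussian width of the set of hidden states that text can reach. The structure theorem then follows by induction over the blocks.

We repeatedly use the standard maximal inequality. If $\xi_1,\dots,\xi_m$ are centered Gaussian variables or Rademacher sums, possibly dependent, each of variance at most $s^2$, then
$$\Big\|\max_{l\le m}|\xi_l|\Big\|_p\le Cs\sqrt{p+\log m}.\tag{1}$$

## 3 Sums of Juntas

### 3.1 The Junta Norm

Our probability space carries the weights and an independent query $x\sim\mu$. A *field* is a random function $F$ from $[V]^I$ to a Euclidean space. We write $|F|_\infty=\max_P\|F(P)\|$, which is a random variable. For $S\subseteq I$, a field is an *$S$-junta* if it depends on $P$ only through $(P_i)_{i\in S}$. Define
$$\|F\|_{(p)}=\inf\Big\{\sum_{S\subseteq I}(1+|S|)^p\,\big\||F_S|_\infty\big\|_p\;:\;F=\sum_{S\subseteq I}F_S,\ \ F_S\text{ an $S$-junta}\Big\}.$$

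This is a norm, and it increases with $p$. For fixed $I$ it is equivalent to $\||F|_\infty\|_p$, so the triangle inequality extends to series and integrals. A random variable $\xi$ is an $\emptyset$-junta, and $\|\xi\|_{(p)}=\|\xi\|_p$.

The norm has a sampling interpretation. If $\|F\|_{(q)}<b$, there are a random set $S$, independent of the weights and the query, and $S$-juntas $Y_S$ such that
$$F=\mathbb E_SY_S,\qquad \mathbb E_S(1+|S|)^q\le2,\qquad \big\||Y_S|_\infty\big\|_q\le b\ \text{ for every }S.\tag{2}$$
To see this, take a decomposition of cost less than $b$. Give each nonempty $S$ the probability $\nu_S=\||F_S|_\infty\|_q/b$, give the remaining probability to $\emptyset$, and set $Y_S=F_S/\nu_S$, with $Y_S=0$ when $\nu_S=0$.

Conversely, suppose that $F=\mathbb E_\tau Y_\tau$, where $\tau$ is an independent discrete random index and $Y_\tau$ is an $S_\tau$-junta. The triangle inequality gives
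$$\|F\|_{(p)}\le\mathbb E_\tau\Big[(1+|S_\tau|)^p\,\big\||Y_\tau|_\infty\big\|_p\Big].\tag{3}$$

**Lemma 1 (Products, stacking and Gaussian matrices).**

*(a) If $\beta$ is a fixed bilinear map with $\|\beta(\mathbf y,\mathbf y')\|\le\|\mathbf y\|\|\mathbf y'\|$, then $\|\beta(F,F')\|_{(p)}\le\|F\|_{(2p)}\|F'\|_{(2p)}$.*

*(b) If the fields $F^1,\dots,F^k$ have the same law, then $\|k^{-1/2}(F^1,\dots,F^k)\|_{(p)}\le\|F^1\|_{(p)}$. They need not be independent.*

*(c) If $W$ has $k$ rows and iid $\mathcal N(0,\sigma^2/k)$ entries, and is independent of $F$, then $\|WF\|_{(p)}\le C\sqrt{\log V}\,\|F\|_{(p+1)}$.*

*Proof.* (a) Expand both decompositions. The field $\beta(F_S,F'_{S'})$ is an $(S\cup S')$-junta, and $1+|S\cup S'|\le(1+|S|)(1+|S'|)$. Apply Cauchy–Schwarz to each term.

For the other two parts, note that the terms of a decomposition can be taken to be measurable functions of $F$. Indeed, replacing $F_S$ by $\mathbb E[F_S\mid F]$ preserves the sum and the junta property, and by Jensen's inequality it does not increase the cost.

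(b) Write $F^1=\sum_S\Gamma_S(F^1)$ in this way. Since the laws agree, $F^l=\sum_S\Gamma_S(F^l)$ is a junta decomposition for every $l$. Stack the terms with the same $S$. The triangle inequality in $L^{p/2}$ gives
$$\Big\|\Big(\frac1k\sum_l|\Gamma_S(F^l)|_\infty^2\Big)^{1/2}\Big\|_p\le\big\||\Gamma_S(F^1)|_\infty\big\|_p,$$
and summing over $S$ with the weights $(1+|S|)^p$ proves the claim.

(c) By (b), it suffices to treat one row $\mathbf g\sim\mathcal N(0,\sigma^2I)$. Take a decomposition whose terms are functions of $F$, and hence independent of $\mathbf g$. The junta $F_S$ takes at most $V^{|S|}$ values. Conditioning on $F$ and using (1),
$$\big\||\langle\mathbf g,F_S\rangle|_\infty\big\|_p\le C\sigma\sqrt{p+|S|\log V}\;\big\||F_S|_\infty\big\|_p .$$
The factor on the right is at most $C\sqrt{\log V}\,(1+|S|)$. Multiply by $(1+|S|)^p$ and sum over $S$. ∎

### 3.2 Smooth Functions Have Polynomial Cost

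A power series would bound the norm of $e^{\mathrm iF}$ only exponentially in the norm of $F$. The next lemma gives a polynomial bound when $F$ is real.

**Lemma 2 (Complex exponentials).** *Let $F$ be a real-valued field and $q=2p(p+1)$. Then*
$$\|e^{\mathrm iF}\|_{(p)}\le C\big(1+\|F\|_{(q)}\big)^{2p},$$
*where $C$ depends only on $p$.*

*Proof.* Let $b=1+\|F\|_{(q)}$ and take real-valued $Y_S$ as in (2). The random variable $A=(\mathbb E_S|Y_S|_\infty^q)^{1/q}$ satisfies $\|A\|_q\le b$. The events
$$\Omega_k=\{k/2<\max(A^2,1)\le k\},\qquad k=1,2,4,\dots,$$
partition the probability space. On $\Omega_k$ we write $e^{\mathrm iF}=(e^{\mathrm iF/k})^k$ and estimate each factor by sampling.

Draw independent copies $S_0,S_1,\dots$ of $S$, and an independent integer $J\ge2$ with $\mathbb P(J=l)=1/((e-2)\,l!)$. Set
$$Z=1+\frac{\mathrm i\,Y_{S_0}}k+(e-2)\prod_{l=1}^J\frac{\mathrm i\,Y_{S_l}}k .$$
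We write $\mathbb E_\tau$ for expectation over all such draws. The exponential series shows that $\mathbb E_\tau Z=e^{\mathrm iF/k}$. Since $|1+\mathrm it|\le1+t^2/2$ for real $t$,
$$|Z|_\infty\le1+\frac{|Y_{S_0}|_\infty^2}{2k^2}+\prod_{l=1}^J\frac{|Y_{S_l}|_\infty}k .$$
On $\Omega_k$ we have $A^2\le k$, and in particular $A/k\le1$. Using $2p\le q$ and $J\ge2$, we obtain
$$\big(\mathbb E_\tau|Z|_\infty^p\big)^{1/p}\le1+\frac{A^2}{2k^2}+\frac{A^2}{k^2}\le1+\frac3{2k}.$$

Let $Y_\tau$ be the product of $k$ copies of $Z$ made with independent draws. Then $\mathbb E_\tau Y_\tau=e^{\mathrm iF}$, and $\mathbb E_\tau|Y_\tau|_\infty^p\le e^{3p/2}$ on $\Omega_k$. The field $Y_\tau$ is a junta on the union $S_\tau$ of the sets used. Since $J$ has moments of all orders, (2) and Minkowski's inequality give $\mathbb E_\tau(1+|S_\tau|)^{2p}\le Ck^{2p}$.

Apply (3), followed by Cauchy–Schwarz, Jensen's inequality and Fubini's theorem:
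$$\|\mathbf 1_{\Omega_k}e^{\mathrm iF}\|_{(p)}\le Ck^p\Big(\mathbb E\big[\mathbf 1_{\Omega_k}\mathbb E_\tau|Y_\tau|_\infty^p\big]\Big)^{1/p}\le Ck^p\,\mathbb P(\Omega_k)^{1/p}.$$
Markov's inequality gives $\mathbb P(\Omega_k)^{1/p}\le\min\{1,(2b^2/k)^{p+1}\}$. Summing over the powers of two yields $Cb^{2p}$. ∎

Call a field *tame* if for every $p$ there are constants $C,d_0$ such that $\|F\|_{(p)}\le\Lambda^C$ whenever $d\ge d_0$. The constants follow the convention of Section 2.2, so tameness is uniform over positions. It is preserved by adding two fields, by multiplying by a constant, by fixed convex combinations of any length, and by the three operations of Lemma 1.

**Lemma 3 (Nonlinearities).**

*(a) Let $\psi:\mathbb R\to\mathbb R$ be a fixed smooth function such that it and all its derivatives grow at most linearly. If $F$ is real-valued and tame, so is $\psi(F)$.*

*(b) If $F$ is tame, so is $\operatorname{Norm}(F)$.*

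*(c) Let $s_j$ be real-valued tame fields for which the random variables $e^{|s_j|_\infty}$ are tame. For any fixed probability vector $(\pi_j)$, the fields $e^{s_j}/\sum_l\pi_le^{s_l}$ are tame.*

*Proof.* (a) The function $\chi(t)=\psi(t)/(1+t^2)^2$ and all its derivatives are integrable. Hence $\chi(F)=\int\hat\chi(t)e^{\mathrm itF}\,dt$, where $\hat\chi$ decays faster than any power. By Lemma 2,
$$\|\chi(F)\|_{(p)}\le C\big(1+\|F\|_{(q)}\big)^{2p}\int|\hat\chi(t)|(1+|t|)^{2p}\,dt.$$
Taking real parts gives a real decomposition of no greater cost. Now multiply by $(1+F^2)^2$ using Lemma 1(a).

(b) Write $\operatorname{Norm}(F)=\psi(\langle F,F\rangle)F$, where $\psi$ is a smooth extension of $(\varepsilon+t)^{-1/2}$ from $t\ge0$ that vanishes for $t\le-\varepsilon/2$.

(c) Put $\rho_j=|s_j|_\infty$, $Z=\sum_l\pi_le^{s_l}$ and $\lambda=\sum_l\pi_le^{\rho_l}$. The random variables $\rho_j$ and $\lambda$ are tame. By Cauchy–Schwarz,
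$$\lambda Z\ge\Big(\sum_l\pi_le^{(\rho_l+s_l)/2}\Big)^2\ge1.\tag{4}$$
Choose $\psi_1,\psi_2$ as in (a), with $\psi_1(t)=e^t$ for $t\le0$ and $\psi_2(t)=1/t$ for $t\ge1$. Then $e^{s_j}=e^{\rho_j}\psi_1(s_j-\rho_j)$ is tame. So are $Z$ and $1/Z=\lambda\,\psi_2(\lambda Z)$, and therefore $e^{s_j}/Z$. ∎

## 4 Random Transformers

Assumptions 1–3 are in force throughout this section.

### 4.1 Text Cannot Produce Large Attention Logits

Lemma 3(c) requires control of $\rho_{ij}=|s_{ij}|_\infty$, the largest logit that any text produces between positions $i$ and $j$. In Architecture II we simply have $\rho_{ij}\le\sqrt r$. For Architecture I we use the Gaussian width
$$w(F)=\mathbb E_{\mathbf g}\max_P|\langle\mathbf g,F(P)\rangle|.$$
The expectation is only over an independent standard Gaussian vector, so $w(F)$ is a random variable. It is subadditive, and $w(F)\le\sqrt k\,|F|_\infty$ for fields in $\mathbb R^k$. We use four standard facts (see Vershynin, 2018).

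- **(G1) Sudakov–Fernique.** For a Lipschitz map $\Psi$, $w(\Psi\circ F)\le2\operatorname{Lip}(\Psi)\,w(F)+\|\Psi(0)\|$.
- **(G2) Gaussian concentration.** For $t\ge0$, $\mathbb E_{\mathbf g}\exp(t|\langle\mathbf g,F\rangle|_\infty)\le\exp(t\,w(F)+t^2|F|_\infty^2/2)$.
- **(G3) Chevet.** $w(F\otimes F')\le C\big(|F'|_\infty w(F)+|F|_\infty w(F')\big)$.
- **(G4) Spectral norms.** A $k\times k'$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt{k'}+t$ with probability at least $1-e^{-t^2/2}$.

Call a nonnegative random variable $\xi$ *light* if $e^\xi$ is tame. By Hölder's inequality, a sum of boundedly many light variables is light, and so is a constant multiple of one.

**Lemma 4 (Size of the logits).** *In Architecture I, the variables $\rho_{ij}$ are light in every block and every head.*

*Proof.* Let $\Theta$ be the maximum of $1$ and the spectral norms of the $L(3H+3)$ matrices in the blocks. By (G4), $\Theta\le C(1+\zeta/\sqrt d)$ for a variable $\zeta\ge0$ with $\mathbb P(\zeta>t)\le Ce^{-t^2/2}$. If $0\le\xi\le\sqrt d$, then
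$$\Theta^2(1+\xi)\le C\big(1+\xi+\zeta^2/\sqrt d\big).$$
Any given exponential moment of $\zeta^2/\sqrt d$ is bounded once $d$ is large. Consequently,
$$\xi\text{ light and }\xi\le\sqrt d\quad\Longrightarrow\quad\Theta^2(1+\xi)\text{ light}.\tag{5}$$

We show by induction that the widths $w(\mathbf h_i)$ at the input of each block are light, and obtain the lemma along the way. At the first block, $\mathbf h_i$ takes at most $V$ values of norm at most $B$. Thus $w(\mathbf h_i)\le C\sqrt{\log V}$, which is light.

Suppose the claim holds at the input of some block. By (G1), each $w(\hat{\mathbf h}_i)$ is light. It is also at most $\sqrt d$.

**Logits.** We have $s_{ij}=\langle\sqrt r\,W_K,F_{ij}\rangle$ in the Frobenius inner product, where
$$F_{ij}=(R_j^TR_iW_Q\hat{\mathbf h}_i)\otimes\hat{\mathbf h}_j.\tag{6}$$
The matrix $\sqrt r\,W_K$ has iid $\mathcal N(0,\sigma^2)$ entries and is independent of $F_{ij}$. By (G2),
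$$\mathbb Ee^{p\rho_{ij}}\le\mathbb E\exp\big(p\sigma\,w(F_{ij})+p^2\sigma^2|F_{ij}|_\infty^2/2\big).$$
Here $|F_{ij}|_\infty\le\Theta$, and (G1) and (G3) give $w(F_{ij})\le C\Theta\,(w(\hat{\mathbf h}_i)+w(\hat{\mathbf h}_j))$. By (5), the expectation is at most $\Lambda^C$ for $d\ge d_0$. Hence $\rho_{ij}$ is light.

**Attention averages.** Put $m_j=|\langle\mathbf g,\hat{\mathbf h}_j\rangle|_\infty$ and $\lambda_i=\sum_l\pi_{il}e^{\rho_{il}}$. By (4), $a_{ij}\le\lambda_i\pi_{ij}e^{\rho_{ij}}$ for every text. Two applications of Jensen's inequality, followed by (G2), give
$$e^{w(\bar{\mathbf h}_i)}\le\mathbb E_{\mathbf g}\max_P\sum_ja_{ij}e^{m_j}\le\lambda_i\sum_j\pi_{ij}\exp\Big(\rho_{ij}+w(\hat{\mathbf h}_j)+\frac12\Big).$$
The right side is a product of two convex combinations of tame variables, so it is tame. Thus $w(\bar{\mathbf h}_i)$ is light. It is at most $\sqrt d$, because $\bar{\mathbf h}_i$ lies in the unit ball.

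**Residual updates.** The vector $W_O\mathbf z_i$ is a sum of $H$ linear images of the averages $\bar{\mathbf h}_i$, under maps of norm at most $\Theta^2$. By (G1) and (5), $w(\mathbf h_i')$ is light. Therefore $w(\operatorname{Norm}(\mathbf h_i'))$ is light and at most $\sqrt d$. The feedforward update is a $C\Theta^2$-Lipschitz function of $\operatorname{Norm}(\mathbf h_i')$ whose value at zero has norm at most $C\Theta$. By (G1) and (5) again, $w(\mathbf h_i'')$ is light. ∎

### 4.2 Random Transformers are Sums of Small Juntas

**Theorem 1 (Structure of a random transformer).** *In either architecture, all hidden states and the output are tame. In particular, for every $p$ and all $d\ge d_0$, there is a decomposition $G=\sum_{S\subseteq I}G_S$ into $S$-juntas with*
$$\sum_{S\subseteq I}(1+|S|)^p\,\Big\|\max_P|G_S(P,x)|\Big\|_p\le\Lambda^C.\tag{7}$$
*The norms are over the weights and $x\sim\mu$. The constants $C,d_0$ do not depend on the width, the sequence length or the vocabulary size.*

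*Proof.* Each input is bounded by $B$ and reads at most one token, so it is tame. Suppose the inputs $\mathbf h_i$ of a block are tame. By Lemma 3(b), so are the $\hat{\mathbf h}_i$.

**Logits.** In Architecture I, the field $F_{ij}$ in (6) is tame by Lemma 1(a, c). Regard $\sqrt r\,W_K$ as a single Gaussian row of length $rd$. It is independent of $F_{ij}$, so $s_{ij}$ is tame by Lemma 1(c). By Lemma 4, $e^{\rho_{ij}}$ is tame.

In Architecture II, $\mathbf q_i$ and $\mathbf k_j$ are tame by Lemmas 1(c) and 3(b). Since $r$ is fixed, $s_{ij}$ is tame by Lemma 1(a), and $e^{\rho_{ij}}\le e^{\sqrt r}$ is tame as well.

**Attention.** We have
$$\bar{\mathbf h}_i=\sum_j\pi_{ij}\,\frac{e^{s_{ij}}}{\sum_l\pi_{il}e^{s_{il}}}\,\hat{\mathbf h}_j .$$
By Lemmas 3(c) and 1(a), this is a fixed convex combination of tame fields. It is independent of $W_V$, so $W_V\bar{\mathbf h}_i$ is tame. This last field has the same law in every head, so Lemma 1(b) shows that $\mathbf z_i$ is tame. Since $W_O$ is independent of $\mathbf z_i$, the field $\mathbf h_i'$ is tame.

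**Feedforward layer.** Let $\mathbf g_1,\dots,\mathbf g_{4d}$ be the rows of $\sqrt{4d}\,W_1$. The fields $\varphi(\langle\mathbf g_l,\operatorname{Norm}(\mathbf h_i')\rangle)$ have the same law, and they are tame by Lemmas 1(c) and 3(a, b). Stacking them with Lemma 1(b) and applying Lemma 1(c) to $W_2$ shows that $\mathbf h_i''$ is tame.

After $L$ blocks, apply Lemma 3(b) and then Lemma 1(c) with the row $\mathbf u$. The number of steps in this argument depends only on $L$, so the constants are of the required kind. ∎

*Remark 1.* Discarding the terms with $|S|>k$ leaves a polynomial of degree at most $k$ in the one-hot encodings of the tokens. By (7), its largest error over all texts has $L^p$ norm at most $\Lambda^Ck^{-p}$. Thus the degree needed to approximate a random transformer uniformly is independent of its width and of the sequence length.

### 4.3 Failure of Universal Approximation

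From now on, inner products and norms of functions of the query are taken in $L^2(\mu)$. Fix orthonormal functions $f_1,\dots,f_M$. Let $y_1,\dots,y_M$ be independent uniform signs, independent of the weights, and consider the unit-norm target
$$f=\frac1{\sqrt M}\sum_{j=1}^My_jf_j.\tag{8}$$

**Theorem 2 (Hard prompting is not universal).** *In either architecture, the following hold for every $p$, every $d\ge d_0$ and every prompt length $n$.*

*(a) With norms and expectations taken over the weights and the signs,*
$$\Big\|\max_{P\in[V]^n}|\langle G(P,\cdot),f\rangle|\Big\|_p\le\frac{\Lambda^C}{\sqrt M},\qquad\text{and hence}\qquad\mathbb E\min_{P\in[V]^n}\|G(P,\cdot)-f\|\ge1-\frac{\Lambda^C}{\sqrt M}.$$

*(b) Suppose the query is a uniform string of length $\ell$ over two vocabulary tokens, and let $\chi$ be its $\pm1$-valued parity. Then*
$$\Big\|\max_{P\in[V]^n}|\langle G(P,\cdot),\chi\rangle|\Big\|_p\le\Lambda^C\ell^{-p}.$$

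*Proof.* (a) Take the decomposition (7) and fix the weights. For each $P$, the quantity $\langle G_S(P,\cdot),f\rangle$ is a Rademacher sum. By Bessel's inequality, its variance is
$$\frac1M\sum_j\langle G_S(P,\cdot),f_j\rangle^2\le\frac1M\,\mathbb E_x|G_S|_\infty^2 .$$
As $P$ varies, there are at most $V^{|S|}$ such sums. Apply (1) over the signs, and then take the $L^p$ norm over the weights. Since $p\ge2$, this gives
$$\Big\|\max_P|\langle G_S(P,\cdot),f\rangle|\Big\|_p\le C\sqrt{\frac{p+|S|\log V}M}\;\big\||G_S|_\infty\big\|_p .$$
Summing over $S$ and using (7) proves the first bound. The second follows from
$$\|G(P,\cdot)-f\|\ge\langle f-G(P,\cdot),f\rangle=1-\langle G(P,\cdot),f\rangle .$$

(b) Apply Theorem 1 with the $\ell$ query positions included in $I$. For every prompt, $G_S$ is orthogonal to $\chi$ unless $S$ contains all these positions. The remaining terms have $|S|\ge\ell$, and by (7) their total size is at most $\Lambda^C\ell^{-p}$. ∎

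Two cases of part (a) are worth stating.

**Smooth functions on manifolds.** Let $X$ be a compact manifold of positive dimension and let the $f_j$ be smooth. Choose $M$ large in terms of $V$ and the constants. We obtain one finite family of smooth targets, the same for all widths and prompt lengths, on most of which the best prompt is barely better than the zero function. The experiments of Hsu and Lai (2026) use a random spherical harmonic of degree $4$ on $S^2$. For the harmonic (8) of degree $\ell$, the expected error of the best hard prompt is at least $1-\Lambda^C/\sqrt{2\ell+1}$.

**Lookup tables.** Let $\mu$ be uniform on queries $x_1,\dots,x_M$, and let $f_j=\sqrt M\,\mathbf 1_{\{x_j\}}$. Then
$$\mathbb E\max_P\Big|\frac1M\sum_{j=1}^My_jG(P,x_j)\Big|\le\frac{\Lambda^C}{\sqrt M}.\tag{9}$$
This bound covers every way of writing the table into the prompt, including any format of in-context examples.

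*Remark 2.* The proofs also apply to the bare attention layer of Hsu and Lai, with embeddings in the unit ball and the scaling of Assumption 1. One takes $\hat{\mathbf h}_i$ to be the embedding itself and reads out $W_V\bar{\mathbf h}_N$. Their soft-prompt construction works at any initialization variance, so the separation already occurs in their model. If the prompt length may also be chosen from $K$ values after seeing the weights and the target, the $L^p$ bounds lose a factor of at most $K^{1/p}$, where $p$ is arbitrary.

### 4.4 Sampled Chain of Thought

We now let the network generate text before answering. Let $U\in\mathbb R^{V\times d}$ be an independent matrix with iid $\mathcal N(0,\sigma^2)$ entries. At step $t$, the tokens $v_1,\dots,v_{t-1}$ are appended after the query, as token positions in the sense of Assumption 3. The network then samples
$$v_t\sim\operatorname{softmax}\big(U\operatorname{Norm}(\mathbf h_{\mathrm{last}})\big).$$
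Any other fixed positive temperature only changes the constants.

After $T\ge1$ steps, the answer is a measurable $[-1,1]$-valued function of $(x,v_1,\dots,v_T)$. This function may depend on the weights, but not on the prompt or the signs. Let $G_T(P,x)$ be the expected answer.

**Theorem 3 (A short chain of thought does not help).** *In either architecture, for $d\ge d_0$, every $n$, and $f$ as in (8),*
$$\mathbb E\max_{P\in[V]^n}|\langle G_T(P,\cdot),f\rangle|\le\Lambda^C\Big(\frac{T^3}M\Big)^{1/4}.$$
*In particular, for $\pm1$-valued answers, the expected accuracy of the best prompt on a random table with $M$ entries is at most $\frac12+\Lambda^C(T^3/M)^{1/4}$.*

*Proof.* We replace the logits by estimates that read few positions, and compare the two generation processes.

Treat the candidate next token $v$ as one more coordinate of the text, and let $\boldsymbol\delta_v\in\mathbb R^V$ be its one-hot vector. Its logit at step $t$ is
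$$F_t(P,v_1,\dots,v_{t-1},v)=\langle U,\boldsymbol\delta_v\otimes\operatorname{Norm}(\mathbf h_{\mathrm{last}})\rangle .$$
By Theorem 1 and Lemma 1(a, c), this field is tame, uniformly in $t$.

Represent $F_t$ as in (2) with $q=2$, and put $A_t=(\mathbb E_S|Y_S|_\infty^2)^{1/2}$. Then $\|A_t\|_2\le\Lambda^C$ and $\mathbb E_S|S|\le1$. Let $\widetilde F_t$ be the average of $k$ independent samples of $Y_S$, and let $\tau$ collect the $Tk$ sets sampled over all steps. Fix the weights, the query, the prompt and the earlier tokens. Symmetrization and (1) give
$$\mathbb E_\tau\max_v|\widetilde F_t-F_t|\le CA_t\sqrt{\frac{\log V}k}.\tag{10}$$

Let $\widetilde G_T$ be the expected answer when tokens are generated from the logits $\widetilde F_t$. The $\ell^1$ distance between the two laws of $(v_1,\dots,v_T)$ is at most the sum over $t$ of the expected $\ell^1$ distance between the two next-token laws. In this sum the history is drawn from the true process, which does not involve $\tau$. Moreover, $\|\operatorname{softmax}(\mathbf a)-\operatorname{softmax}(\mathbf b)\|_{\ell^1}\le2\|\mathbf a-\mathbf b\|_{\ell^\infty}$. By (10), for every $P$,
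$$\big|G_T(P,x)-\mathbb E_\tau\widetilde G_T(P,x)\big|\le C\sqrt{\frac{\log V}k}\,\sum_{t=1}^TA_t .$$
The right side does not depend on $P$, and its $L^2$ norm is at most $\Lambda^CT/\sqrt k$.

For fixed $\tau$, the function $\widetilde G_T$ is bounded by one and reads only the prompt positions that were sampled. Their expected number is at most $Tk$. The argument of Theorem 2(a) and Jensen's inequality give
$$\mathbb E\max_P|\langle\mathbb E_\tau\widetilde G_T(P,\cdot),f\rangle|\le\mathbb E\,\mathbb E_\tau\max_P|\langle\widetilde G_T(P,\cdot),f\rangle|\le C\sqrt{\frac{Tk\log V}M}.$$
Since $\|f\|=1$, the quantity in the theorem is at most $\Lambda^C\big(T/\sqrt k+\sqrt{Tk/M}\big)$. Take $k=\lceil\sqrt{TM}\rceil$. ∎

### 4.5 The Capacity of Hard Prompts

Say that a prompt *fits* labels $y\in\{\pm1\}^M$ on queries $x_1,\dots,x_M$ if $y_jG(P,x_j)\ge1$ for all $j$. Call $M$ *achievable* if, at arbitrarily large widths, one can fix a prompt length, queries, embeddings, a mask and positional encodings so that some hard prompt fits uniformly random labels with probability at least $1/2$. The probability is over the weights and the labels. The *capacity* $\operatorname{Cap}(V)$ is the supremum of the achievable $M$.

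By (9) and Markov's inequality, $\operatorname{Cap}(V)\le\Lambda^C$. We now show that this has the right form in Architecture I, at every depth.

**Theorem 4 (Hard prompts can install small tables).** *Consider Architecture I with causal attention and $R_i=I_r$. Embed the $V$ tokens and $M$ single-position queries as $V+M$ orthonormal vectors, and let $n=M$. There is $c>0$ such that for every $\delta>0$, all sufficiently large $V$, all $M\le e^{c\sqrt{\log V}}$ and all labels $y$,*
$$\liminf_{d\to\infty}\mathbb P(\text{some hard prompt fits }y)\ge1-\delta .$$

*Proof.* For each query we select a token that attracts its attention in one head and carries the correct sign. Put
$$t=\tfrac12\sqrt{\log V},\qquad\beta=\frac{\sigma^2}{1+\varepsilon},\qquad\kappa=\frac{\sigma^4}{H(1+\varepsilon)},\qquad c=\frac\beta8,$$
so that $M\le e^{\beta t/4}$. We let $d\to\infty$ first, with $V$ fixed.

**Choice of the prompt.** Consider the first head of the first block, and let $W_O^{(1)}$ be its $r$ columns of $W_O$. Write $s(j,v)$ for the logit from query $j$ to token $v$. Define
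$$\mathbf b_v=H^{-1/2}W_O^{(1)}W_V\operatorname{Norm}(\mathbf e(v)),\qquad\gamma_v=\frac{\langle\mathbf u,\mathbf b_v\rangle}{\sigma\sqrt\kappa}.$$
By the law of large numbers, $\langle\mathbf b_v,\mathbf b_{v'}\rangle\to\kappa\,\mathbf 1\{v=v'\}$ in probability. Likewise, the Gram matrix of the vectors $\mathbf q$ of the $M$ queries tends to $\beta I_M$.

Given $W_Q$, $W_V$ and $W_O$, the logits and the $\gamma_v$ are jointly Gaussian. Their covariances converge by the preceding limits. It follows that the $s(j,v)/\beta$, the self-attention logits of the queries divided by $\beta$, and the $\gamma_v$ converge jointly in law to independent standard Gaussians.

Split the vocabulary into $M$ groups of size at least $\lfloor V/M\rfloor$. Call a token $v$ of group $j$ *good* if
$$s(j,v)\ge\beta t,\qquad s(j',v)\le\beta t/2\ \text{ for all }j'\ne j,\qquad y_j\gamma_v\in[t,2t].$$
As $V\to\infty$ we have $Me^{-t^2/8}\to0$. In the limiting law, the tokens are therefore independently good with probability $V^{-1/4-o(1)}$, while each group has $V^{1-o(1)}$ members. With limiting probability tending to one as $V\to\infty$, every group has a good token and all self-attention logits of the queries are at most $\beta t/2$.

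Let $P^*=(v_1,\dots,v_M)$, where $v_j$ is the first good token of group $j$, or its first token if none is good. On the event just described, query $j$ gives the positions other than $j$ a total attention of at most $Me^{-\beta t/2}$. This is at most $1/6$ for large $V$. Writing $a_l$ for its attention to position $l$, we get
$$y_j\sum_{l=1}^Ma_l\gamma_{v_l}\ge\frac56t-\frac16\cdot2t=\frac t2.\tag{11}$$

**The remaining layers.** Let $\Pi$ be the orthogonal projection onto the span of the $\mathbf b_v$. Fix any prompt $P$ and query $j$, and let $\mathbf h$ be the final hidden state at the query position. We claim that, as $d\to\infty$,
$$\Big\|\Pi\mathbf h-\sum_{l=1}^Ma_l\mathbf b_{P_l}\Big\|\to0\ \text{ in probability},\qquad\mathbb P(\|\mathbf h\|\le C)\to1.\tag{12}$$

Apart from the displayed sum, $\mathbf h$ consists of three kinds of terms. The first two are the query embedding and the self-attention term of our head. Their inner products with each $\mathbf b_v$ tend to zero, the first because $W_O^{(1)}$ has entries of variance $\sigma^2/d$, and the second because the embeddings are orthogonal.

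The other terms are boundedly many vectors $W\boldsymbol\xi$, where $W$ is a matrix $W_2$ or another column block of a matrix $W_O$. Such a $W$ is independent of $\boldsymbol\xi$ and the $\mathbf b_v$ jointly. Thus $\langle\mathbf b_v,W\boldsymbol\xi\rangle$ is conditionally centered Gaussian, with variance $\sigma^2\|\mathbf b_v\|^2\|\boldsymbol\xi\|^2/d$. With $\Theta$ as in Lemma 4, we have $\|\boldsymbol\xi\|\le C\Theta$ and $\|\mathbf h\|\le C\Theta^2$, and $\mathbb P(\Theta\le C)\to1$. Since the Gram matrix of the $\mathbf b_v$ tends to $\kappa I_V$, this proves (12). There are finitely many prompts and queries, so (12) holds for all of them simultaneously, and in particular for $P^*$.

Now write
$$G(P^*,x_j)=\langle\Pi\mathbf u,\operatorname{Norm}(\mathbf h)\rangle+\langle\mathbf u-\Pi\mathbf u,\operatorname{Norm}(\mathbf h)\rangle .$$
For fixed $V$, the norm $\|\Pi\mathbf u\|$ is bounded in probability. On the event above, (11) and (12) show that $y_j$ times the first term is at least $c't$ for all $j$, except with probability tending to zero as $d\to\infty$. The constant $c'>0$ does not depend on $V$.

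The prompt $P^*$ depends on $\mathbf u$ only through $\Pi\mathbf u$. Given $\Pi\mathbf u$ and the weights of the blocks, the second term is therefore centered Gaussian with variance at most $\sigma^2$. It exceeds $c't/2$ in absolute value for some $j$ with probability at most $2Me^{-c'^2t^2/(8\sigma^2)}$, which tends to zero as $V\to\infty$. Outside these exceptional events, $y_jG(P^*,x_j)\ge c't/2\ge1$ for all $j$. ∎

Combining Theorem 4 with (9) gives the capacity.

**Corollary 1 (Capacity).** *For every fixed depth, as $V\to\infty$,*
$$\operatorname{Cap}(V)=\exp\big(\Theta(\sqrt{\log V})\big)\ \text{ in Architecture I},\qquad\operatorname{Cap}(V)\le(\log V)^{O(1)}\ \text{ in Architecture II}.$$

In both cases the capacity is $V^{o(1)}$. For large $V$, a random transformer typically cannot be prompted to fit a random binary labeling of its own vocabulary.

*Remark 3.* The obstruction requires both a hard prompt and untrained weights.

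With soft prompts, the capacity of Architecture I is infinite. For any $M$, apply Theorem 4 to a large enough auxiliary orthonormal family, and use the selected vectors as a soft prompt of length $M$.

With chosen weights, the capacity is infinite already for $V=2$ and one plain attention head. Take orthonormal vectors $\mathbf x_1,\dots,\mathbf x_M,\mathbf x_1',\dots,\mathbf x_M',\mathbf b$. Embed query $j$ as $\mathbf x_j$, and the token $\pm$ at position $i$ as $(\mathbf x_i'\pm\mathbf b)/\sqrt2$. In the first block set $W_Q=\sum_j\mathbf x_j'\mathbf x_j^T$ and $W_K=W_V=W_O=I_d$, and set all other matrices to zero. Query $j$ then has a logit of order $\sqrt d$ at position $j$ and logit zero elsewhere. If $\mathbf u$ is a large constant multiple of $\mathbf b$, the prompt $P=y$ fits $y$ for all large $d$.

## 5 Conclusion

At the standard initialization, a transformer of fixed depth responds to a text as if it had read a small random sample of its positions. The size of the sample is independent of the width and of the length of the text. As a result, hard prompts cannot make such a network a universal approximator, and with a fixed number of heads their capacity is $\exp(\Theta(\sqrt{\log V}))$. The universality of random transformers thus rests on the freedom to choose input vectors that are adapted to the weights. When the interface is text, some part of the network has to be trained or designed.

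**Future work.** Our constants grow very quickly with the depth. The theorems describe how prompting scales, and do not give useful numerical bounds for networks with dozens of layers. It is open whether growing depth can do for hard prompts what growing width cannot. We also do not treat plain attention with a growing number of heads, nonsmooth activations such as ReLU, tied weights, or the width-independent initialization variance used in the experiments of Hsu and Lai. Finally, our bounds concern outputs of order one and sampling at a fixed temperature. Greedy decoding can exploit arbitrarily small margins, and its capacity may be different.
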